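# A Sharp Limit on Near-Optimal Scheduling of Deadline-Sensitive Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study welfare maximization for batch jobs with deadlines on a cluster of capacity $C$, where each job uses at most $k$ servers at a time and has slackness at least $s$. Jain, Menache, Naor and Yaniv gave a mechanism that loses about a $\frac kC+\frac1s$ fraction of the optimal welfare. We show that the limit on improving this guarantee is the *product* $\frac{k}{sC}$, with leading constant one.

For every fixed $s\ge1$ and $\varepsilon>0$, guaranteeing a loss of $(1-\varepsilon)\frac{k}{sC}$ is NP-hard when $C/k$ is part of the input. This holds even for unit values and any sufficiently long fixed horizon. For every fixed horizon, a loss of $(1+\varepsilon)\frac{k}{sC}$ is attained by a deterministic polynomial-time mechanism that is truthful in all job parameters. For fixed $s$ and an arbitrary horizon, a randomized quasi-polynomial algorithm attains the same loss. For all $s\ge2$ and arbitrary horizons, a loss of $O(\frac{k}{sC})$ is attainable in polynomial time.

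We give two further lower bounds. A loss of $(1-\varepsilon)\frac{k}{(s+1)C}$ is NP-hard to guarantee even for polynomially bounded integer data. At $s=1$, no dual fitting argument over the strengthened linear program of Jain et al. can reach the threshold.

**Keywords:** Deadline Scheduling, Hardness of Approximation, Integrality Gaps, Truthful Mechanisms

## 1 Introduction

**Background and motivation.** A cluster that sells completion times must decide which jobs to admit. Two features of its workload make this easier: one job occupies only a small fraction $k/C$ of the servers, and each deadline is at least $s$ times the shortest execution time of the job. Jain, Menache, Naor and Yaniv [10] exploited both features in the *bounded flexible scheduling* problem. Their GreedyRTL algorithm has approximation factor $\frac{C}{C-k}\cdot\frac{s}{s-1}$.

Since this factor is close to one, we compare algorithms by their *loss*. An algorithm has loss $\lambda$ if its (expected) welfare is always at least $(1-\lambda)OPT$. GreedyRTL has loss $\frac kC+\frac1s-\frac k{sC}$. Wu and Loiseau [15] reduced this to $\frac1s$, and proved that greedy algorithms ordered by marginal value can do no better. Guo and Shen [8] report an algorithm with loss $\frac kC$. Each of these improvements benefits from only one of the two features. To our knowledge, no lower bound in terms of $C$, $k$ and $s$ was known for general algorithms. Appendix A discusses related work and the origins of our tools.

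**Our contributions.** We prove the following results.

• *A lower bound for all algorithms.* For every fixed $s$, loss $(1-\varepsilon)\frac k{sC}$ is NP-hard, and it is W[1]-hard in the parameter $C/k$ (Theorem 3.1). With polynomially bounded integers, loss $(1-\varepsilon)\frac{k}{(s+1)C}$ remains NP-hard (Theorem 3.2).

• *A limit on dual fitting.* For $s=1$, we construct instances whose optimum falls short of the linear program used in [10] by a fraction $(\frac{13}{12}-o(1))\frac kC$ (Theorem 3.3).

• *Sharpness.* Loss $(1+\varepsilon)\frac k{sC}$ is attainable for $n$ jobs and $T$ slots in randomized time $n^{\mathrm{poly}(s,\log T,1/\varepsilon)}$, times a polynomial in the input size (Theorem 4.4). The key step repairs small violations of all $T$ capacity constraints at essentially the price of repairing one. For $s>1$, loss $\frac{85k}{(s-1)C}$ is attainable in deterministic polynomial time (Theorem 4.5). This is below all the bounds above once $s$ and $C/k$ both exceed 86.

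• *Incentives.* For a fixed horizon, a deterministic polynomial-time mechanism attains loss $(1+\varepsilon)\frac k{sC}$ with private values, deadlines, demands and parallelism bounds (Theorem 5.1).

For unbounded horizons our matching results are weaker in two ways. We obtain the constant one only in quasi-polynomial time, for fixed $s$. We also obtain only truthfulness in expectation with respect to values (Theorem 5.2).

## 2 The Model

We use the model of [10]. There are slots $1,\dots,T$, each of capacity $C$. Job $j$ has a value $v_j\ge0$, an integer deadline $d_j\le T$, a demand $D_j>0$ and a parallelism bound $0<k_j\le k\le C$. It earns $v_j$ if it receives $D_j$ units in slots $1,\dots,d_j$, at most $k_j$ per slot, and it earns nothing otherwise. Every job satisfies the slackness condition $d_j\ge s\lceil D_j/k_j\rceil$, where $s\ge1$.

Numbers are rationals in binary. The horizon $T$ counts in unary, since a schedule lists every slot. Our lower bounds also hold if $k$ is defined as $\max_jk_j$, because decreasing $k$ only strengthens the guarantee being ruled out.

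Let $a_j=d_j-D_j/k_j\ge0$. The *ramp* of job $j$ is
$$f_j(t)=k_j\big(\min\{t,d_j\}-\min\{t,a_j\}\big).$$
For integer $t$, this is the amount of work that $j$ must receive by time $t$. The following criterion is known [8, 15]. We include its short proof.

**Lemma 2.1** *A set $S$ of jobs can be completed if and only if $\sum_{j\in S}f_j(t)\le Ct$ for $t=1,\dots,T$. A schedule can then be found in polynomial time.*

**Proof.** Necessity is clear. For sufficiency, join a source to each job $j$ with capacity $D_j$, job $j$ to each slot up to $d_j$ with capacity $k_j$, and each slot to a sink with capacity $C$. A cut with $t$ slots on the source side has capacity at least
$$Ct+\sum_{j\in S}\min\{D_j,k_j(d_j-t)^+\}=Ct+\sum_{j\in S}(D_j-f_j(t))\ge\sum_{j\in S}D_j.$$
A maximum flow therefore completes every job. □

We normalize by setting
$$W=\frac{sC}{k},\qquad g_j(t)=\frac{s\,f_j(t)}{kt},\qquad g_S(t)=\sum_{j\in S}g_j(t).$$
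A set $S$ is feasible exactly when $g_S(t)\le W$ in every slot. Each $g_j$ is non-decreasing up to $d_j$ and decreasing afterwards, and slackness gives $g_j\le1$. The natural relaxation is
$$\text{(LP)}\qquad\max\sum_jv_jx_j\quad\text{s.t.}\quad\sum_jx_jg_j(t)\le W\ \ \forall t,\qquad x\in[0,1]^n.$$

This is equivalent to the strengthened program (P) of [9, 10]. Indeed, (P) treats a job served to extent $x_j$ as a job with demand $x_jD_j$ and parallelism bound $x_jk_j$. The ramp of that job is $x_jf_j$, so Lemma 2.1 applies. We write $LP$ for the optimal value.

## 3 The Lower Bounds

Both of our reductions create instances in which all values are one and about $W$ jobs fit. They differ in how they make it hard to decide whether the last job fits.

### 3.1 A Simple Reduction

**Theorem 3.1** *For every $s\ge1$ and $\varepsilon\in(0,1)$ there is a $T_0$ such that the following holds for each fixed horizon $T\ge T_0$, even when all values equal one. No polynomial-time algorithm has loss $(1-\varepsilon)\frac k{sC}$ unless P = NP (or NP = RP, if it is randomized). No deterministic algorithm has this loss in time $F(C/k)\cdot\mathrm{poly}(\text{input size})$, for any computable $F$, unless FPT = W[1].*

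**Proof.** Given a list of rationals $u_i$ and an integer $N$, it is NP-hard and W[1]-hard in $N$ to decide whether some $N$ of them sum to zero. This is Sized Subset Sum [6, 7] after a translation. We scale so that $|u_i|\le\frac1{4LN}$, where $L=\lfloor(T-1)/s\rfloor\ge4$. We may assume that $N$ exceeds any given constant, since otherwise enumeration solves the problem.

Set $\kappa=1-\frac1{2L}$, $k=1$ and $C=N\kappa$. We create two kinds of jobs, all of value one.

• For each $i$ there is a *candidate* with deadline $T$, demand $L-2+u_i$ and parallelism bound $\kappa+2u_i\in[1-\frac1L,1]$.

• Let $Y=CT-N(L-2)>0$. There are $M=\lceil Y/(L-3)\rceil$ *padding* jobs, each with deadline $T-1$, demand $Y/M$ and parallelism bound 1.

Every job has $D_j/k_j\le L$, so the slackness condition holds.

Let $Z=M+N$. A set of at least $Z$ jobs contains $N+r$ candidates for some $r\ge0$, and omits at most $r$ padding jobs. Its total demand is at least
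$$Y-r(L-3)+(N+r)\Big(L-2-\frac1{4LN}\Big)=CT+r-\frac{N+r}{4LN},$$
which exceeds $CT$ if $r\ge1$. Hence $OPT\le Z$, and a feasible set of size $Z$ consists of all the padding and a set $I$ of $N$ candidates.

For a set of this form,
$$\sum_jf_j(T)=CT+\sum_{i\in I}u_i,\qquad\sum_jf_j(T-1)=C(T-1)-\sum_{i\in I}u_i.$$
Feasibility thus forces $\sum_{i\in I}u_i=0$. Conversely, suppose this sum is zero. The function $\sum_jf_j$ is convex on $[0,T-1]$ and agrees with $Ct$ at both ends, so the set is feasible. Therefore $OPT=Z$ exactly on yes-instances.

Finally, $Z\le\frac{CT}{L-3}+1$, so
$$\frac ZW\le\frac{T}{s(L-3)}+\frac1{sN\kappa}.$$
The right side tends to one as $T$ and $N$ grow. For large $T$ and $N$ we get $(1-\varepsilon)Z/W\le1-\varepsilon/2$. On a yes-instance, an algorithm with the stated loss then has expected welfare at least $Z-1+\varepsilon/2$. It schedules $Z$ jobs with probability at least $\varepsilon/2$, and with certainty if it is deterministic. The parameterized claim follows from $C/k\le N$. □

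### 3.2 Improving the Reduction - Small Integers

The reduction above stores information in the low-order digits of the demands. The next theorem shows that at least an $\frac s{s+1}$ fraction of the barrier remains without such precision.

**Theorem 3.2** *For every fixed $s\ge1$ and $\varepsilon\in(0,1)$, no deterministic polynomial-time algorithm has loss $(1-\varepsilon)\frac{k}{(s+1)C}$ unless P = NP. This holds even when all values equal one and $C$, $T$ and all job parameters are integers bounded by a polynomial in $n$.*

The proof, in Appendix B, reduces from 3-Partition. The parallelism bound of a job encodes the size of an item, and the start of its ramp encodes the triple that receives the item.

### 3.3 The Limit of Dual Fitting

A dual fitting proof compares the welfare with a feasible dual solution. It therefore cannot certify a loss below $1-OPT/LP$.

**Theorem 3.3** *There are instances with $s=1$ and $C/k\to\infty$ on which*
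$$1-\frac{OPT}{LP}\ge\Big(\frac{13}{12}-o(1)\Big)\frac kC.$$

The construction appears in Appendix B. It shows that matching Theorem 3.1 for every $s$ requires a stronger relaxation than (LP).

## 4 Matching Algorithms

We first strengthen (LP) so that it can be rounded with an overload far smaller than one job. We then remove the overload by discarding a few jobs. Omitted proofs are in Appendix C.

### 4.1 Preliminaries

Our first tool is a variant of the Beck–Fiala argument [2].

**Lemma 4.1** *Let $A$ be a matrix with one column per job, each of $\ell_1$-norm at most $\Delta>0$. Let the jobs have weights $w_j>0$ and be partitioned into classes. Given $x\in[0,1]^n$, we can sample in expected polynomial time a vector $z\in[0,1]^n$ with $\mathbb E z=x$ that always satisfies the following:*

1. *$\|A(z-x)\|_\infty\le2\Delta$.*
2. *In every class, $\sum w_jz_j=\sum w_jx_j$ and at most one $z_j$ is fractional.*

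The second tool is the source of the constant one. For $0<\varepsilon\le\frac16$, put
$$\eta=\frac{\varepsilon^2}{32\lceil\ln4T\rceil}.$$

**Lemma 4.2** *There is a number $\rho\ge1-\frac{1+4\varepsilon}W$, depending only on $W$ and $\varepsilon$, with the following property. For any set $S$ of jobs, we can sample $S'\subseteq S$ so that each job of $S$ is kept with probability exactly $\rho$, and always*
$$g_{S'}(t)\le\max\{g_S(t),W\}-\eta\qquad\text{for all }t.$$
*The expected running time is polynomial in the input size, $W$ and $1/\varepsilon$.*

The idea is that the slots in which a job contributes at least $\eta$ form an interval. We can therefore split $S$ into nearly $W$ groups, each of which relieves every slot congested by such jobs. Slots congested by smaller contributions are much cheaper to relieve.

### 4.2 Attaining the Constant One

Let $h=\lceil\log_22T\rceil$ and $\delta=\eta/(180sh^2)$. Two jobs belong to the same *shape class* if they agree in each of
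$$\lfloor k_j/(\delta k)\rfloor,\qquad\lfloor\log_{1+\delta}(1+a_j)\rfloor,\qquad\lfloor\log_{1+\delta}(1+d_j)\rfloor.$$
There are $O(h^2/\delta^3)$ shape classes. Let $X$ be the set of feasible solutions of (LP) whose sum over each shape class is an integer. It contains the indicator vector of every feasible set.

**Lemma 4.3** *Given $x\in X$, we can sample in expected polynomial time a set $S$ with $\Pr[j\in S]=x_j$, such that always $g_S(t)\le W+\eta$ for all $t$.*

**Theorem 4.4** *For all $s\ge1$ and $\varepsilon\in(0,1)$, a randomized algorithm attains loss $(1+\varepsilon)\frac k{sC}$ in expected time $n^{\mathrm{poly}(s,\log T,1/\varepsilon)}\cdot\mathrm{poly}(\text{input size})$. Its schedule is always feasible.*

**Proof.** If $W\ge n$, all jobs fit. Otherwise, maximize $\sum_jv_jx_j$ over $X$ by enumerating the class sums and solving one linear program for each choice. The maximum is at least $OPT$.

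Apply Lemma 4.3 and then Lemma 4.2. The resulting set is feasible and contains $j$ with probability $\rho x_j$. Its expected value is at least $(1-\frac{1+4\varepsilon}W)OPT$. Rescaling $\varepsilon$ completes the proof. □

Thus, for fixed $s$, growing horizons cannot raise the constant in Theorem 3.1 above one, unless NP has randomized quasi-polynomial algorithms.

### 4.3 Polynomial Time for All Horizons

If we give up a constant factor and $s$ is bounded away from one, (LP) itself suffices.

**Theorem 4.5** *For $s>1$, a deterministic polynomial-time algorithm finds a schedule of value at least $\rho'\cdot LP$, where $\rho'=\big(1-\frac{85k}{(s-1)C}\big)^+$. A randomized version, given any feasible solution $x$ of (LP), completes each job $j$ with probability exactly $\rho'x_j$.*

Together with Theorem 3.2, this shows that the best polynomial-time loss for $s\ge2$ is $\Theta(\frac k{sC})$ unless P = NP. This holds whether numbers are written in binary or in unary.

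## 5 Incentive Compatible Mechanisms

The lower bounds apply to any mechanism, since they ignore incentives. They also apply to the Bayesian profit objective of [10]. If every value is known to be one, the optimal profit is $OPT$, and an individually rational mechanism earns at most its welfare.

For the matching mechanisms, $n$, $C$, $k$, $s$ and $T$ are public.

**Theorem 5.1** *For every $\varepsilon\in(0,1)$ there is a deterministic, individually rational mechanism with loss $(1+\varepsilon)\frac k{sC}$ in which reporting $(v_j,d_j,D_j,k_j)$ truthfully is a dominant strategy. It runs in time $(nT/\varepsilon)^{O(T)}\cdot\mathrm{poly}(\text{input size})$.*

**Proof.** Let $M=\lceil ns/\eta\rceil$, and note that $s\le T$. Consider the range of all allocations with
$$y_j(t)\in\{0,k/M,2k/M,\dots,k\}\quad\text{and}\quad\sum_jy_j(t)\le C.$$
This range does not depend on the reports. Assign user $j$ the value $v_j$ if $\sum_{t\le d_j}\min\{y_j(t),k_j\}\ge D_j$, and zero otherwise.

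A dynamic program over the users, whose state is the vector of slot totals, maximizes the reported welfare over this range. It has at most $(nM+1)^T$ states per user. With VCG payments computed over the same range, the mechanism is truthful and individually rational.

We then trim each winner's allocation to comply with its report, and give the other users nothing. Trimming leaves the utility of a truthful user unchanged and cannot increase the utility of a misreport.

To bound the loss, apply Lemma 4.2 to an optimal set. Some outcome $S'$ has value at least $\rho\cdot OPT$ and satisfies $g_{S'}\le W-\eta$. By Lemma 2.1, it can be scheduled with capacity $C-\eta k/s$. Rounding every allocation up to a multiple of $k/M$ adds at most $nk/M\le\eta k/s$ per slot, so the rounded schedule lies in the range. Rescale $\varepsilon$. □

**Theorem 5.2** *If only the values are private, the randomized algorithms of Theorems 4.4 and 4.5 can be made truthful in expectation with the same loss.*

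**Proof.** Each algorithm maximizes $\sum_jv_jx_j$ exactly, over a set that does not depend on the values. It serves $j$ with probability $x_j$ times a common factor that also does not depend on the values. As in [14], charge the VCG payments for $x$ multiplied by this factor. Every expected utility is then the same multiple of the corresponding VCG utility. □

Theorems 3.1 and 5.1 combine into the threshold statement.

**Corollary 5.3** *Fix $s\ge1$, $\varepsilon\in(0,1)$ and $T\ge T_0(s,\varepsilon)$. A deterministic truthful polynomial-time mechanism attains loss $(1+\varepsilon)\frac k{sC}$. Unless P = NP, no deterministic polynomial-time algorithm attains loss $(1-\varepsilon)\frac k{sC}$.*

## A Related Work

**Scheduling Problems.** Bounded flexible scheduling and its strengthened program were introduced in [9], and slackness was added in [10]. The lower bound of [15] concerns one greedy order, whereas ours concern all efficient algorithms.

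Guo and Shen [8] also give a PTAS for a fixed horizon. This is consistent with Theorem 3.1, where $C/k$ grows. It does not imply our upper bounds, which need accuracy $k/(sC)$ with an exponent independent of $C/k$. The loss $k/C$ reported in [8] coincides with our threshold at $s=1$ and exceeds it by a factor $s$ otherwise. We do not use that result.

**Hardness and Rounding.** Encoding an equation by two opposing constraints is the classical hardness argument for two-dimensional knapsack [11, 13]. Theorem 3.1 realizes it within the slackness condition, using only $(1+o(1))W$ admitted jobs. The example in Theorem 3.3 relies on conflicts that survive one extra job's worth of capacity. We borrow this idea from counterexamples for unsplittable flow; see [3, Section 7] for examples of this kind.

Requiring integral counts in classes of similar jobs, without rounding the jobs themselves, is the idea of the slot-MILP of Buchem et al. [4] for load balancing. The interval coloring in Lemma 4.2 is folklore. The expansion in Appendix C is the Faber–Schauder expansion, and the last stage of Theorem 4.5 is a form of pipage rounding [1].

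**Mechanism Design.** Maximizing over a fixed grid of bundles and charging VCG payments is a standard method for multi-unit auctions [5, 12]. The new ingredient in Theorem 5.1 is the bound on what the grid loses. Theorem 5.2 applies the method of Lavi and Swamy [14].

## B Proofs Omitted from Section 3

### B.1 Small Integers

**Proof of Theorem 3.2:** An instance of 3-Partition has $N=3r$ items with sizes in $\{1,\dots,B\}$ and total size $rB$. It asks whether they split into $r$ triples, each of total size $B$. The problem is NP-hard with $B$ in unary [7]. Let $n_i$ be the number of items of size $i$.

Choose $\sigma\le\varepsilon/3$ with $1/\sigma$ an integer, and set
$$K=3B^2(N+2)/\sigma,\qquad E=NKr^2,\qquad H=2E+1,$$
$$L=H(K+B^2+1),\qquad U=NKL,\qquad t_0=\lceil sL\rceil,\qquad T=t_0+L.$$
We take $k=K$. Every job will have value one, deadline at least $t_0$ and $D_j/k_j\le L$, so slackness will hold.

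*Candidates.* For $1\le i\le B$ and $1\le c\le r$, put
$$K_i=K-i,\qquad p_i=K+i^2,\qquad\theta(c)=\sum_{\tau=1}^r\min\{c,\tau\}\le r^2.$$
Create three copies of a candidate $(i,c)$ with parallelism bound $K_i$, demand $K_i(Hp_i+\theta(c))$ and deadline $t_0+c+Hp_i+\theta(c)\le T$. Its ramp starts at $t_0+c$. Its demand is at most $KL$ and at least
$$(K-B)HK\ge\Big(1-\frac{3B^2}K\Big)KL=\Big(1-\frac\sigma{N+2}\Big)KL.\tag{1}$$

With $\kappa=3K-B$, define integer budgets for $\tau=0,\dots,L$ by
$$b(\tau)=\begin{cases}\kappa\sum_c(\tau-c)^+&\text{if }\tau\le r,\\ H\sum_in_iK_i\min\{p_l,p_i\}+E&\text{if }\tau=Hp_l,\ 1\le l\le B,\\ H\sum_in_iK_ip_i+\kappa\sum_c\theta(c)&\text{if }\tau=L,\\ U&\text{otherwise.}\end{cases}$$
The cases are disjoint, $b(0)=0$, and $0\le b(\tau)\le U$.

**Claim B.1** *Some $N$ candidates satisfy $\sum_jf_j(t_0+\tau)\le b(\tau)$ for all $\tau$ if and only if the 3-Partition instance is solvable.*

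*Proof.* At time $t_0+Hp_l$, the ramp of $(i,c)$ equals $K_i\min\{Hp_l-c,\ Hp_i+\theta(c)\}$. This is within $Kr^2$ of $HK_i\min\{p_l,p_i\}$. Over $N$ candidates, these differences total at most $E$.

Given a solution, choose a copy of $(i,c)$ for each item of size $i$ in triple $c$. The parallelism bounds in each triple sum to $\kappa$, so the budgets at $\tau\le r$ and $\tau=L$ hold with equality. The budgets at $Hp_l$ hold by the preceding estimate, and the others hold trivially.

Conversely, suppose $N$ candidates meet the budgets, and $n_i+e_i$ of them have size $i$. Then $\sum_ie_i=0$. The integers
$$G_l=\sum_ie_iK_i\min\{p_l,p_i\}$$
satisfy $HG_l\le2E<H$, so $G_l\le0$.

Consider the piecewise linear function through $(0,0)$ and the points $(p_i,1/K_i)$. Its slopes are
$$\beta_1=\frac1{K_1p_1},\qquad\beta_i=\frac1{(2i-1)K_{i-1}K_i}\quad(2\le i\le B).$$
They strictly decrease. The inequality $\beta_1>\beta_2$ amounts to $K+1<3(K-2)$, and for $i\ge2$ the inequality $\beta_i>\beta_{i+1}$ amounts to $K>3i$.

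Set $\beta_{B+1}=0$ and $\lambda_l=\beta_l-\beta_{l+1}>0$. Then $\sum_l\lambda_l\min\{p_l,p_i\}=1/K_i$, and hence
$$\sum_l\lambda_lG_l=\sum_ie_i=0.$$
Thus every $G_l$ is zero. The matrix of pairwise minima of distinct positive numbers is nonsingular, so every $e_i$ is zero. The chosen candidates therefore have exactly the sizes of the items.

Next, let $\kappa+\mu_c$ be the total parallelism of the chosen candidates with second index $c$. We have $\sum_c\mu_c=NK-rB-r\kappa=0$. Put $P_\tau=\sum_c\mu_c\min\{c,\tau\}$ for $1\le\tau\le r$.

Since $(\tau-c)^+=\tau-\min\{c,\tau\}$, the budget at $\tau$ says that $P_\tau\ge0$. The budget at $L$ says that $\sum_\tau P_\tau\le0$. So every $P_\tau$ is zero, and nonsingularity gives $\mu_c=0$ for all $c$.

If index $c$ receives $m_c$ items of total size $B_c$, then $m_cK-B_c=3K-B$. As $|B_c-B|\le rB<K$, it follows that $m_c=3$ and $B_c=B$. □

*Padding.* Let $K'=(1-\sigma)K$, $m=(2UL+N+1)/\sigma$ and $C=mK'+U$. Add the following jobs.

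• $\lceil Ct_0/(K'L)\rceil$ jobs with deadline $t_0$ and parallelism bound $K'$. Their demands are positive integers, at most $K'L$ each, that sum to $Ct_0$.

• $m$ jobs with deadline $T$, parallelism bound $K'$ and demand $K'L$.

• For each $\tau=1,\dots,L$, exactly $U-b(\tau)+b(\tau-1)\in[0,2U]$ jobs with deadline $t_0+\tau$, parallelism bound 1 and demand 1.

The padding ramps sum to $C(t_0+\tau)-b(\tau)$ at time $t_0+\tau$. On $[0,t_0]$, their sum is at most $Ct$ by convexity.

Let $Z$ be the number of padding jobs plus $N$. Suppose a set of at least $Z$ jobs has $N+q$ candidates with $q\ge1$. It omits at most $q$ padding jobs. By (1) and $b(L)\le NKL$, its demand is at least
$$CT+KL\Big(q\sigma-\frac{(N+q)\sigma}{N+2}\Big)>CT,$$
so it is infeasible. Hence $OPT\le Z$, and by Claim B.1 equality holds exactly on yes-instances.

Finally, $m\le C/K'$ and $1/L\le\sigma$ give
$$Z\le\frac{Ct_0}{K'L}+m+\sigma m\le\frac{C}{K'}(s+1+2\sigma)\le\frac{1+\sigma}{1-\sigma}\cdot\frac{(s+1)C}K.$$
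Since $(1-\varepsilon)(1+\sigma)<1-\sigma$, an algorithm with the stated loss forfeits less than one job. It therefore decides the instance. All numbers are polynomial in $r$ and $B$, and $n\ge3rB$. □

### B.2 The Integrality Gap

**Proof of Theorem 3.3:** For an integer $m\ge1$, let $k=3$, $C=3m+3-\frac1m$ and $R=m(3m+3)+1$. Put $t_0=0$ and $t_i=R^i$ for $i=1,\dots,4$, and call $(t_{i-1},t_i]$ *period* $i$. A job of *width* $w$ spanning periods $i$ to $i'$ has parallelism bound $w$, deadline $t_{i'}$ and demand $w(t_{i'}-t_{i-1})$. Such a job satisfies slackness with $s=1$. The instance is as follows.

| Job | Periods | Width | Value |
|---|---|---|---|
| $m$ long jobs | 1–4 | 3 | 2 each |
| first filler | 1 | 1 | 4 |
| second filler | 3 | 1 | 4 |
| $A_1$ | 1–2 | 3 | 1 |
| $A_2$ | 1–3 | 2 | 1 |
| $A_3$ | 2–3 | 3 | 1 |
| $A_4$ | 4 | 3 | 1 |

If a feasible set has total width $\ell$ in period $i$, then $\ell(t_i-t_{i-1})\le Ct_i$. Thus $\ell\le CR/(R-1)<3m+3$, and so $\ell\le3m+2$.

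A set that omits a filler has value at most $2m+8$. Now suppose a feasible set contains both fillers and omits $q$ long jobs. The width left for the $A_i$ is $3q+1$ in periods 1 and 3, and $3q+2$ in periods 2 and 4.

• If $q=0$, no $A_i$ fits.

• If $q=1$, no two of $A_1,A_2,A_3$ fit together, so the $A_i$ contribute at most 2.

• If $q\ge2$, the $A_i$ contribute at most $4\le2q$.

Hence $OPT=2m+8$.

For a fractional solution, take the long jobs and fillers fully, and take $A_1,\dots,A_4$ to the extents $(1-\frac1{2m})\cdot(\frac13,\frac12,\frac13,1)$. The total width is at most $C$ in every period, so this solution is feasible for (LP). Its value is $2m+8+\frac{13}6(1-\frac1{2m})$. The theorem follows, since $k/C=(1+o(1))/m$. □

## C Proofs Omitted from Section 4

### C.1 The Two Tools

**Proof of Lemma 4.1:** Start with $z=x$. Call a coordinate *live* if it is fractional and its class contains another fractional coordinate.

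Suppose there are $p>0$ live coordinates. They lie in at most $p/2$ classes, and fewer than $p/2$ rows of $A$ have $\ell_1$-mass above $2\Delta$ on them. So some nonzero direction, supported on the live coordinates, preserves these rows and all weighted class sums.

Move along this direction or its negative until a coordinate reaches 0 or 1, choosing the sign with probabilities that make the expected move zero. After at most $n$ moves no coordinate is live.

A row stays unchanged until its mass on the live coordinates is at most $2\Delta$. Only those coordinates can change later, each by at most 1 in total. Thus the row changes by at most $2\Delta$. □

**Proof of Lemma 4.2:** Let $q=\lceil(1-2\varepsilon)W\rceil$ and $Q=\lceil W/\varepsilon\rceil$. Slots with $g_S(t)<(1-\varepsilon)W$ already satisfy the conclusion, because $\eta\le\varepsilon W$. Call the other slots *congested*. We must remove load at least $\eta$ from each of them. Job $j$ is *big* at $t$ if $g_j(t)\ge\eta$. The slots at which $j$ is big form an interval.

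*First partition.* We color $S$ with $q$ colors by sweeping through the slots. At slot $t$, while some color is missing among the big jobs and one of them is uncolored, give that job the missing color. Jobs still uncolored after the sweep are colored arbitrarily.

During the sweep, the colored jobs that are big at the current slot have distinct colors. Indeed, a job that was colored before $t$ and is big at $t$ was also big at $t-1$. Consequently, every slot with at least $q$ big jobs has a big job of every color.

*Second partition.* Consider a congested slot $t$ with fewer than $q$ big jobs. These contribute less than $(1-2\varepsilon)W$, so the other jobs contribute more than $\varepsilon W$, in amounts below $\eta$ each.

Assign the jobs independently and uniformly to $2Q$ groups. The expected contribution of these other jobs to a given group is at least $\varepsilon W/(2Q)\ge\varepsilon^2/4$. By the Chernoff bound, it falls below $\varepsilon^2/8$ with probability at most
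$$\exp\big(-\varepsilon^2/(32\eta)\big)\le\frac1{4T}.$$

Call a group *good* if it has load at least $\eta$ at every such slot. Since $\eta\le\varepsilon^2/8$, each group is good with probability at least $3/4$. By Markov's inequality, at least $Q$ groups are good with probability at least $1/2$. Repeat until this happens, select $Q$ good groups, and merge the remaining groups into them.

*Removal.* Having fixed both partitions, delete one uniformly random color and, independently, one uniformly random group. Every congested slot loses load at least $\eta$. Each job survives with probability exactly
$$\rho=\Big(1-\frac1q\Big)\Big(1-\frac1Q\Big)\ge1-\frac1{(1-2\varepsilon)W}-\frac\varepsilon W\ge1-\frac{1+4\varepsilon}W.\qquad\square$$

### C.2 Rounding Ramps

Both remaining proofs use the same expansion. Bisect an interval $J$ repeatedly, so that level $\ell$ consists of $2^\ell$ equal intervals. For such an interval $I=[l,r]$ with midpoint $m_I$, define
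$$c_I(\varphi)=\varphi(m_I)-\tfrac12\big(\varphi(l)+\varphi(r)\big).$$
Let $\Lambda_I$ be the tent function that equals 1 at $m_I$ and vanishes outside $(l,r)$. By induction on $h$, the piecewise linear interpolant of $\varphi$ at the endpoints of the level-$h$ intervals is
$$\big(\text{the chord of }\varphi\text{ over }J\big)+\sum_{I\text{ of level}<h}c_I(\varphi)\Lambda_I.\tag{2}$$

For a ramp, $c_I(f_j)=0$ unless $a_j$ or $d_j$ lies in the interior of $I$. Each of these two points contributes at most $k|I|/4$ to $|c_I(f_j)|$.

**Proof of Lemma 4.3:** Choose a representative of each shape class, and let $\varphi_j$ be $f_j$ minus the ramp of its representative.

If $u\le u'$ and $1+u'<(1+\delta)(1+u)$, then $\min\{t,u'\}-\min\{t,u\}\le2\delta t$ for every integer $t\ge0$. Indeed, the difference is zero for $t\le u$, and is otherwise at most $\delta(1+t)$. The definition of the classes therefore gives
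$$|\varphi_j(t)|\le5\delta kt\qquad\text{for all integers }t\ge0.$$

Take $J=[0,2^h]$, so that (2) is exact at the integers. Form a matrix with one row for each $I$ of level below $h$, with entries $c_I(\varphi_j)/(km_I)$. Add one more row with entries $\varphi_j(2^h)/(k2^h)$.

A column has at most four nonzero entries per level, each at most $10\delta$ in absolute value. Its last entry is at most $5\delta$ in absolute value. Its norm is thus at most $45\delta h$.

Apply Lemma 4.1 with the shape classes and unit weights. Since the class sums are integers, $z$ is integral. Let $S$ be its support. As the class sums are preserved,
$$\psi:=\sum_j(z_j-x_j)f_j=\sum_j(z_j-x_j)\varphi_j.$$
Hence $|c_I(\psi)|\le90\delta h\,km_I$ and $|\psi(2^h)|\le90\delta h\,k2^h$, while $\psi(0)=0$.

At any slot $t$, at most one tent per level is nonzero, and $\Lambda_I(t)\le t/m_I$. By (2),
$$|\psi(t)|\le(h+1)\cdot90\delta h\,kt\le\eta kt/s.$$
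This gives $g_S(t)\le W+\eta$. □

**Proof of Theorem 4.5:** Assume $\rho'>0$. We round $\rho'x$ by steps of mean zero, changing the sum of the ramps at each time $t$ by at most $85kt/(s-1)=(1-\rho')Ct$. The result is then feasible and has the required marginals. Each step has two outcomes. Starting from an optimal $x$ and always taking the outcome of larger value gives the deterministic algorithm.

Let $u_i=(1+1/s)^i$ for $i\ge0$, and let class $i$ contain the jobs with $u_i\le d_j<u_{i+1}$. By slackness, their ramps rise only within
$$J_i=[(1-1/s)u_i,\ u_{i+1}],\qquad|J_i|=2(u_{i+1}-u_i).$$

*Stage 1.* Treat each class separately, using (2) on $J_i$ with $h=\lceil\log_22n\rceil$. For each $I$ of level $\ell<h$, take the row with entries $(3/2)^\ell c_I(f_j)$. The column norms are at most
$$\sum_{\ell\ge0}(3/2)^\ell\cdot\frac{k|J_i|}{2^{\ell+1}}=2k|J_i|.$$

Apply Lemma 4.1 with weights $D_j$, and let $\psi_i$ be the resulting change in the sum of the ramps. The total demand of the class is preserved, so $\psi_i$ vanishes outside the interior of $J_i$. At level $\ell$ we have $|c_I(\psi_i)|\le4k|J_i|(2/3)^\ell$. The interpolant of $\psi_i$ is therefore bounded by $12k|J_i|$ in absolute value.

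Each ramp is within $k|J_i|2^{-h}$ of its own interpolant, and there are at most $n$ ramps. Hence $|\psi_i|\le13k|J_i|$.

*Stage 2.* Each class now has at most one fractional job. Scan the classes in increasing order, carrying at most one fractional job. Whenever a second one appears, make a mean-zero move on the pair that preserves their total demand and makes one of them integral. Round the last fractional job on its own.

Fix $t$. The classes with $u_{i+1}\le t$ form a prefix, and their jobs have $f_j(t)=D_j$. Their total demand is unchanged when the scan leaves this prefix. Afterwards only the carried job among them can change, and it contributes at most $kt/s$. A class with $t$ in the interior of $J_i$ changes by at most $k|J_i|$ in this stage. All other ramps vanish at $t$.

*Total change.* If $t$ is in the interior of $J_i$, then $u_i>\frac{s}{s+1}t$ and $u_{i+1}<\frac{s+1}{s-1}t$. Summing over these $i$ gives
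$$\sum_i|J_i|\le2t\Big(\frac{s+1}{s-1}-\frac s{s+1}\Big)\le\frac{6t}{s-1}.$$
The two stages together change the sum of the ramps at $t$ by at most
$$14k\cdot\frac{6t}{s-1}+\frac{kt}s\le\frac{85kt}{s-1}.\qquad\square$$
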